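# Constructing Hard Polynomials from Learning Algorithms for Depth-Two Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans, Kothari and Oliveira showed that an efficient deterministic learner for a class $\mathcal C$ yields an explicit function outside $\mathcal C$. For the depth-two classes at the center of learning theory, such functions have long been known. We show that polynomial-time learners for these classes would yield lower bounds against far stronger models.

- Gaussian elimination learns $n$-variable quadratic forms with $O(n^2)$ mistakes. Suppose a deterministic learner makes $o(n^2)$ mistakes on forms of rank $n^\delta$, for some $\delta>0$. Then, for every large even constant $\ell$, explicit polynomials of degree $\ell$ in $v$ variables require *unrestricted* arithmetic circuits of size $v^{\Omega(\ell)}$. With $n^{2-\Omega(1)}$ mistakes we obtain explicit multilinear polynomials requiring size $2^{\Omega(v)}$. Both implications hold over every field.
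- A deterministic mistake-bounded learner for sparse polynomials over $\mathbb F_2$ gives the same exponential bound over $\mathbb F_2$.
- A deterministic exact learner for depth-two threshold circuits with unrestricted weights gives quasipolynomial-time black-box identity testing for constant-free arithmetic circuits of polynomial formal degree.
- A randomized distribution-free PAC learner for sparse polynomials over $\mathbb F_2$, without membership queries, gives $\mathsf{VP}\neq\mathsf{VNP}$ over $\mathbb F_2$ unless $\oplus\mathsf P\subseteq\mathsf{BPP}$.
- A deterministic exact learner for DNF gives a function in $\mathsf E$ requiring depth-three circuits of size $2^{\Omega(m)}$ on $m$ inputs.

The algebraic results rest on one unconditional theorem: after a fixed change of variables, the coefficient function of every small arithmetic circuit is a small depth-two concept.

## 1 Introduction

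Fortnow and Klivans [FK09] proved that learning algorithms imply circuit lower bounds. Klivans, Kothari and Oliveira [KKO13] found a direct argument for deterministic learners: contradict each prediction, and the resulting labels define a function outside the class. They deduced that exact learnability of general Boolean circuits implies $\mathsf P=\mathsf{BPP}$, and they proposed the design of learners as a route to new lower bounds. Later work treats randomized learners [Vol14, OS17], quantum learners [AGG+21] and learners for arithmetic circuits [Vol16]. See [GNO26] for a survey.

In these theorems the lower bound is against the class being learned. They therefore give nothing new for decision trees, DNF formulas, sparse polynomials or sparse polynomial threshold functions. Efficient distribution-free learning from examples is a long-standing problem for each of these classes, but exponential lower bounds against them are classical (for the last, see [FKL+01]).

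We remove this restriction. A learner for a depth-two class can be used to diagonalize against arithmetic circuits of arbitrary depth. For quadratic forms, saving any unbounded factor over the standard mistake bound is enough.

Our hard polynomials have the following form. For $y:[b]^\ell\to\{0,1\}$, let
$$F_y=\sum_{a\in[b]^\ell}y(a)\,x_a,\qquad x_a=x_{1,a_1}x_{2,a_2}\cdots x_{\ell,a_\ell}.$$
There are $v=b\ell$ variables and $N=b^\ell$ coefficients. A family is *explicit* if its coefficients can be listed in deterministic time $\mathrm{poly}(N)$. Every $F_y$ has a circuit of size $O(\ell N)$, so a lower bound of $N^{\Omega(1)}$ is optimal up to a polynomial. A family is *exponentially hard* if $b$ is constant and $F_y$ requires size greater than $2^\ell=2^{\Omega(v)}$ for all large even $\ell$.

### 1.1 Our Results: Lower Bounds from Beating Gaussian Elimination

A quadratic form has *rank* at most $r$ if it is a sum of $r$ products of two linear forms. Linear algebra learns every quadratic form with $O(n^2)$ mistakes. Over a fixed finite field, $O(nr)$ mistakes suffice if running time is ignored.

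**Theorem 1.** *Let $\mathbb F$ be a field and $\delta>0$. Suppose a deterministic polynomial-time algorithm learns quadratic forms of rank at most $n^\delta$ over $\mathbb F$ with mistake bound $M(n)$.*

*(i) If $M(n)=o(n^2)$, there is $\kappa>0$ such that, for every large enough even constant $\ell$, an explicit family of degree $\ell$ requires circuits of size $b^{\kappa\ell}$ over $\mathbb F$ for all large $b$.*

*(ii) If $M(n)=O(n^{2-\gamma})$ for some $\gamma>0$, there is an explicit exponentially hard family over $\mathbb F$.*

The circuits may have any depth and use any field constants. The learner may be improper, and it only has to handle Boolean examples with Boolean labels.

### 1.2 Our Results: Sparse Polynomials and Threshold Circuits

Call a real circuit *$s$-tame* if it has at most $s$ gates and every gate has absolute value at most $2^s$ when all variables are zero. Constant-free circuits of size and formal degree at most $s$ are $s^2$-tame.

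**Theorem 2.** *(i) If sparse polynomials over $\mathbb F_2$ have a deterministic polynomial-time learner with polynomial mistake bound, there is an explicit exponentially hard family over $\mathbb F_2$.*

*(ii) If sparse polynomial threshold functions are exactly learnable from membership and equivalence queries in deterministic polynomial time, there is an explicit family with constant $b$ that has no $2^\ell$-tame real circuits, for all large even $\ell$.*

Sparse polynomials over $\mathbb F_2$ are exactly learnable when membership queries are allowed [SS96]. By part (i), eliminating those queries would prove exponential lower bounds.

The class in part (ii) is contained in $\mathsf{TC}^0_2$, the depth-two threshold circuits with unrestricted weights singled out in [KKO13]. It gives an algebraic counterpart of their derandomization theorem.

**Corollary 3.** *Suppose $\mathsf{TC}^0_2$ is exactly learnable in deterministic polynomial time. Then constant-free circuits over $\mathbb Z$ of size and formal degree at most $s$ have hitting sets constructible in time $s^{O(\log s)}$. The same follows from the hypothesis of Theorem 2(ii), or from that of Theorem 1(ii) over $\mathbb Q$.*

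### 1.3 Our Results: Randomized Learners

For PAC learners, [KKO13] obtain a function in $\mathsf{PSPACE}$ outside the learned class, unless $\mathsf{PSPACE}=\mathsf{BPP}$. We prove a statement of the same shape whose lower bound is against general circuits.

**Theorem 4.** *Consider randomized polynomial-time distribution-free PAC learners.*

*(i) Suppose that, over $\mathbb F_2$ and without membership queries, either sparse polynomials are learnable, or quadratic forms of rank $n^\delta$ are learnable from $o(n^2)$ examples for some $\delta>0$. Then $\mathsf{VP}\ne\mathsf{VNP}$ over $\mathbb F_2$, or $\oplus\mathsf P\subseteq\mathsf{BPP}$.*

*(ii) Suppose sparse polynomial threshold functions are learnable, even with membership queries. Then the permanent is not in $\mathsf{VP}^0$, or $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$.*

### 1.4 Our Results: Decision Trees and DNF

For still weaker classes, the method gives Boolean lower bounds.

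**Theorem 5.** *(i) If decision trees have a deterministic polynomial-time learner with polynomial mistake bound, some function in $\mathsf E$ has no fan-in-two circuits of size $O(m)$ and depth $O(\log m)$.*

*(ii) If DNF formulas are exactly learnable from membership and equivalence queries in deterministic polynomial time, some function in $\mathsf E$ requires OR-AND-OR circuits of size $2^{\Omega(m)}$.*

The first conclusion would solve Valiant's problem [Val77] for $\mathsf E$. For the second, the best explicit bound we know of is $2^{\Omega(\sqrt{m\log m})}$ [LZ26].

### 1.5 Techniques and Earlier Work

The diagonalization is that of [KKO13]. We run it on a small subset of the learner's domain, the image of a feature map, in the manner of a prediction-preserving reduction [PW90]. The feature map has $N^{\Omega(1)}$ coordinates, which may be exponential in the number of variables of the hard polynomial. This is affordable because the learner only has to make fewer than $N$ mistakes.

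The closest earlier results are those of Volkovich [Vol16] and Raz [Raz10]. Volkovich obtains polynomials that are hard for an arithmetic class from a learner for that class. Raz reduces general lower bounds to constructing explicit maps that elude all quadratic maps of suitable dimensions. Theorem 1 is related to Raz's reduction, but it uses one structured quadratic map that corresponds to a standard learning problem.

Lemma 7 is a form of the depth reduction of [VSBR83, AV08, Tav15]. We prove it because we need control of magnitudes. Daniely and Vardi [DV21] use conjunctions of complemented indicators to read hidden bits, as we do. Disabling membership queries with a validity check goes back to Angluin and Kharitonov [AK95]. Corollary 3 adapts the argument of Kabanets and Impagliazzo [KI04].

All lower bounds in this paper are conditional. Like learnability of general circuits, polynomial-time learnability of sparse polynomials, DNF and decision trees conflicts with cryptographic conjectures [DV21, Var26]. For those classes our theorems show what any learner would have to accomplish, without assuming such conjectures. Lower bounds for general arithmetic circuits are also studied in the recent preprints [CGGM26, Gen26], which we do not use and have not compared with in detail. We know of no unconditional proof of the conclusions of Theorems 1, 2 or 5.

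## 2 Preliminaries and Notation

We write $[k]=\{1,\dots,k\}$ and $\mathsf E=\mathsf{DTIME}(2^{O(m)})$. Logarithms are to base two.

### 2.1 Arithmetic Circuits

Each gate of a circuit is a variable, a field constant, or the sum or product of two earlier gates. The size is the number of gates.

A circuit is *constant-free* if its constants lie in $\{0,1,-1\}$. The *formal degree* is one at variables and constants, the maximum of the children's at a sum, and their total at a product. The class $\mathsf{VP}^0$ consists of the families with constant-free circuits of polynomial size and formal degree. The *norm* of a real polynomial is the sum of the absolute values of its coefficients.

**Proposition 6.** *In a constant-free circuit of size and formal degree at most $s$, substitute polynomials of norm at most $H\geq1$ for the variables. Then every gate has norm at most $(2^sH)^s$.*

*Proof.* By induction, if the $i$-th gate has formal degree $d$, its norm is at most $(2^iH)^d$. □

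A *table on* $S\subseteq[\ell]$ is a function $[b]^S\to\mathbb F$. A table on the empty set is a scalar. For a polynomial $P$, let $P_S$ be the table sending $a\in[b]^S$ to the coefficient of $\prod_{j\in S}x_{j,a_j}$ in $P$. Then $P_\emptyset=P(0)$, and
$$(P+Q)_S=P_S+Q_S,\qquad (PQ)_S=\sum_{T\subseteq S}P_T\,Q_{S\setminus T}.\tag{1}$$

A circuit *represents* $y$ if its output $P$ satisfies $P_{[\ell]}=y$. Every circuit computing $F_y$ represents $y$. We prove our lower bounds for this weaker requirement.

### 2.2 Concept Classes

Examples lie in $\{0,1\}^n$ and labels in $\{0,1\}$.

- A *sparse polynomial* of size $r$ is a polynomial over $\mathbb F_2$ with at most $r$ monomials.
- A *sparse polynomial threshold function* (sparse PTF) of size $r$ is the indicator of $p(z)>0$, where $p$ is a real polynomial with at most $r$ monomials. Its coefficients can always be taken to be integers of $\mathrm{poly}(r)$ bits. Hence a learner for $\mathsf{TC}^0_2$ also learns sparse PTFs.
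- The size of a decision tree is its number of leaves. The size of a DNF is its number of terms.
- A quadratic form $q$ over $\mathbb F$ is a concept on the points $z$ with $q(z)\in\{0,1\}$. Only such points are presented to the learner.

### 2.3 Learning Models

Learners are given $n$ and the size bound $r$. Polynomial time means $\mathrm{poly}(n,r)$. Hypotheses are arbitrary Boolean circuits.

A *mistake-bounded* learner receives examples one at a time, predicts each label, and then sees the true label. Its time bound applies to each round. Its mistake bound applies to every sequence labelled by a concept in the class.

An *exact* learner may ask for the label of any point (a membership query). It may also propose a hypothesis and receive a counterexample if there is one (an equivalence query). It must output a hypothesis equal to the target.

A *PAC* learner receives independent labelled examples from an arbitrary distribution. We only require error at most $1/10$ with probability at least $2/3$.

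## 3 Arithmetic Circuits Embed into Depth-Two Concepts

Nothing in this section assumes a learning algorithm.

**Definition 1 (Easy Functions).** Let $t\ge2$ be an integer. A pair $(\ell,b)$ is *$t$-admissible* if $\ell$ is even, $\ell\ge2t$ and $b\ge16^{t^2}$. For such a pair put
$$N=b^\ell,\qquad \sigma=N^{1/t^2}\ \ge 16^\ell .$$
A function $y:[b]^\ell\to\{0,1\}$ is *easy over* $\mathbb F$ if a circuit of size at most $\sigma$ over $\mathbb F$ represents it. It is *tamely easy* if a $\sigma$-tame real circuit represents it.

### 3.1 Sums of Products of Small Tables

**Lemma 7.** *If $y$ is easy over $\mathbb F$, then*
$$y=\sum_{\rho=1}^{R}\lambda_\rho\prod_jT_{\rho,j},\qquad R\le N^{4/t},\quad\lambda_\rho\in\mathbb F.$$
*Each product has at most $2t$ factors. These are tables on sets of size at most $\ell/t$ that partition $[\ell]$. If $y$ is tamely easy, we may also require that all table entries lie in $[-1,1]$ and that $\sum_\rho|\lambda_\rho|\le2^{\sigma^3/4}$.*

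The partition may depend on $\rho$. The proof works upward through the circuit and sets a factor aside as soon as it involves enough coordinates.

*Proof.* Let $\theta=\ell/(2t)\ge1$. A *pattern* $\pi$ is a collection of disjoint blocks in $[\ell]$, each of size in $(\theta,2\theta]$ and each carrying a table. Write $\mathrm{supp}\,\pi$ for the union of its blocks and $[\pi]$ for the product of its tables. The empty pattern has $[\pi]=1$. Every pattern has fewer than $2t$ blocks.

For each gate $g$ and each nonempty $S$, we construct an expansion
$$g_S=\sum_\pi c_\pi\,[\pi].\tag{2}$$
Here $\mathrm{supp}\,\pi\subseteq S$, the set $S\setminus\mathrm{supp}\,\pi$ has size at most $\theta$, and $c_\pi$ is a table on that set. Each pattern will have a name, and we always collect terms with the same name.

For a constant gate, $g_S=0$. For a variable, $g_S=0$ unless $|S|=1$, and then the empty pattern suffices. For a sum gate, add the two expansions.

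For a product gate $g=g'g''$, use (1). The summands with $T=\emptyset$ or $T=S$ are scalar multiples of earlier expansions. For any other $T$, multiply the expansions of $g'_T$ and $g''_{S\setminus T}$. Each resulting term has the form $c\,[\pi'][\pi'']$, where $c$ is a table on a set $U$ with $|U|\le2\theta$. There are two cases.

- If $|U|\le\theta$, use the union of $\pi'$ and $\pi''$, with coefficient $c$. If one of the two patterns is empty, the union keeps the name of the other. Otherwise it is named $\mathsf{join}(\pi',\pi'')$.
- If $|U|>\theta$, add the block $U$ with table $c$ to that union, and use coefficient $1$. The new pattern is named $\mathsf{new}_{g,S,T}(\pi',\pi'')$.

A name determines its pattern, because $g,S,T,\pi',\pi''$ determine $c$.

We now count names. The name of a pattern with $k\ge1$ blocks contains exactly $k$ symbols $\mathsf{new}$. It contains at most $k-1$ symbols $\mathsf{join}$, since both arguments of a join are nonempty. It therefore has at most $2k$ leaves, each the empty pattern. In prefix notation it is a string of fewer than $4k$ symbols of three kinds. Each $\mathsf{new}$ has at most $\sigma3^\ell$ possible subscripts. The number of names is thus at most
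$$\sum_{k=0}^{2t-1}(81\cdot3^\ell\sigma)^k\le(81\cdot3^\ell\sigma)^{2t}\le\sigma^{4t}=N^{4/t}.$$
Expansion (2) at the output gate, with $S=[\ell]$, proves the first assertion.

In the tame case, let $\|c\|$ be the largest absolute entry of $c$. In the second case above, use the table $c/\|c\|$ and the coefficient $\|c\|$, dropping the term if $c=0$. All tables in patterns then have entries in $[-1,1]$.

Call $\sum_\pi\|c_\pi\|$ the *mass* of (2). Mass is subadditive and submultiplicative under our operations. Put $K=2^{\sigma+1}$. We claim that at the $i$-th gate the mass is at most $K^{i|S|}$. This is clear for variables, constants and sums. At a product gate, the two scalars are values of gates at the origin, so the mass is at most
$$\bigl(2\cdot2^\sigma+2^{|S|}-2\bigr)K^{(i-1)|S|}\le2^{|S|}2^\sigma K^{(i-1)|S|}\le K^{i|S|}.$$
The mass at the output is therefore at most $2^{(\sigma+1)\sigma\ell}\le2^{\sigma^3/4}$. Normalizing the final tables $c_\pi$ completes the proof. □

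### 3.2 The Feature Maps

For $h\ge1$, let $e^h(a)$ be the Boolean vector with coordinates
$$e_{S,\alpha}(a)=\mathbf 1\bigl[a|_S=\alpha\bigr],\qquad 1\le|S|\le h,\quad\alpha\in[b]^S.$$
This map is injective and has at most $2^\ell b^h$ coordinates. We use two feature maps:
$$u(a)=e^{\ell/2}(a),\qquad z(a)=\mathbf 1-e^{\lfloor\ell/t\rfloor}(a).$$
Their lengths $n_u$ and $n_z$ satisfy
$$N\le n_u^2\le4^\ell N,\qquad n_z\le N^{2/t}.\tag{3}$$
Neither map depends on a circuit.

**Theorem 8 (Embedding).** *Let $(\ell,b)$ be $t$-admissible.*

*(a) If $y$ is easy over $\mathbb F$, then $y(a)=q(u(a))$ for a quadratic form $q$ over $\mathbb F$ of rank at most $n_u^{10/t}$.*

*(b) If $y$ is easy over $\mathbb F_2$, then $y(a)=p(z(a))$ for a sparse polynomial $p$ of size at most $N^{4/t}$.*

*(c) If $y$ is tamely easy, there is a sparse PTF of size at most $N^{11/t}$ that equals $y(a)$ at every $z(a)$ and equals $0$ at all other points.*

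*Proof.* (a) Consider one product from Lemma 7 and order its blocks. Let $U$ be the first block at which their total size reaches $\ell/2$. Split $U=U_1\sqcup U_2$ so that $U_1$ and the earlier blocks together form a set $S$ of size exactly $\ell/2$. Expand the table $T$ on $U$ as
$$T(a|_U)=\sum_{\alpha\in[b]^{U_1}}\mathbf 1\bigl[a|_{U_1}=\alpha\bigr]\;T(\alpha,a|_{U_2}).$$
The product becomes a sum of at most $b^{\ell/t}=N^{1/t}$ terms, each a table on $S$ times a table on its complement. A table $T'$ on a set $S'$ of size $\ell/2$ equals the linear form $\sum_\alpha T'(\alpha)e_{S',\alpha}$ in the coordinates of $u(a)$. The total rank is at most $N^{5/t}\le n_u^{10/t}$.

(b) A $\{0,1\}$-valued table $T$ on a set $U$ with $1\le|U|\le\ell/t$ is a single monomial in the coordinates of $z(a)$:
$$T(a|_U)=\prod_{\alpha:\,T(\alpha)=0}z_{U,\alpha}(a).\tag{4}$$
Over $\mathbb F_2$, each product in Lemma 7 is therefore one monomial.

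(c) Let $B=\lfloor\sigma^3/2\rfloor$. Round every table entry to the form $\pm\sum_{k=1}^B\beta_k2^{-k}$ with $\beta_k\in\{0,1\}$. The error in each entry is at most $2^{-B}$. All entries stay in $[-1,1]$, so the sum in Lemma 7 changes by at most
$$2^{\sigma^3/4}\cdot2t\cdot2^{-B}<\tfrac12 .$$

Each rounded table is a real linear combination of $2B\le\sigma^3$ Boolean tables, one for each sign and digit. Expand the products and apply (4). This gives a real polynomial $\tilde p$ with at most $N^{4/t}\sigma^{6t}=N^{10/t}$ monomials, such that $|\tilde p(z(a))-y(a)|<1/2$ for all $a$.

It remains to handle points outside the image of $z$. Write $e=\mathbf 1-z$ and define
$$\Psi=\sum_{j=1}^\ell\Bigl(\sum_{i=1}^be_{\{j\},i}-1\Bigr)^2+\sum_{|S|\ge2,\ \alpha}\bigl(e_{S,\alpha}-e_{S',\alpha|_{S'}}\,e_{S'',\alpha|_{S''}}\bigr)^2,$$
where $S''=\{\max S\}$ and $S'=S\setminus S''$.

On Boolean points $\Psi$ is a nonnegative integer. Its first sum vanishes exactly when the singleton coordinates encode some $a$. By induction on $|S|$, its second sum then vanishes exactly when the point is $z(a)$. After multilinearization, $\Psi$ has at most $n_z^4\le N^{8/t}$ monomials.

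For a large enough real $C$, the polynomial $\tilde p-\frac12-C\Psi$ defines the required PTF. □

## 4 Deterministic Learners Yield Hard Polynomials

### 4.1 Diagonalization on a Subset of the Domain

The next lemma adapts Theorems 7 and 8 of [KKO13].

**Lemma 9.** *Let $X\subseteq\{0,1\}^n$ be given as a list, and let $\mathcal A$ be a deterministic learner for a class $\mathcal C$ with time bound $T$. The following can be done in time $\mathrm{poly}(|X|,n,T)$.*

*(a) If $\mathcal A$ has mistake bound less than $|X|$, we can label $X$ so that no concept in $\mathcal C$ agrees with the labels.*

*(b) Suppose $\mathcal A$ is an exact learner, $\beta$ is a bit, and a given partial labelling leaves more than $T$ points of $X$ unlabelled. We can label at most $T+1$ further points so that no concept in $\mathcal C$ both agrees with the labels and equals $\beta$ outside $X$.*

*Proof.* (a) Present the points in order and label each with the opposite of the prediction. If a round exceeds the time bound or gives no prediction, label the remaining points $0$. If some concept agreed with the labels, every round would be legitimate, and $\mathcal A$ would make $|X|$ mistakes.

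(b) Simulate $\mathcal A$ for $T$ steps. Answer a membership query outside $X$ with $\beta$. Answer one inside $X$ with its label, first assigning $0$ if it has none. On an equivalence query $h$, take an unlabelled point $x\in X$, label it $1-h(x)$, and return it as a counterexample. Label one further point against the final hypothesis, if there is one.

If a concept $c$ had both stated properties, this would be a valid run on target $c$. The final hypothesis would then equal $c$, contradicting the last label. □

### 4.2 The Hard Polynomial

**Algorithm 1** Coefficients of a hard polynomial

```
Input: a t-admissible pair (ℓ, b).    Output: y : [b]^ℓ → {0,1}.
1: Let φ = u for quadratic forms, and φ = z for the two sparse classes.
2: List X = { φ(a) : a ∈ [b]^ℓ }.
3: Label X by Lemma 9(a). For an exact learner, use Lemma 9(b) with
   β = 0 and give label 0 to the points left unlabelled.
4: Return y, where y(a) is the label of φ(a).
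```

*Proof of Theorem 1.* Fix an integer $t\ge\max\{2,10/\delta\}$. Suppose $(\ell,b)$ is $t$-admissible and $M(n_u)<N$. Algorithm 1 runs in time $\mathrm{poly}(N)$, and no form of rank at most $n_u^\delta$ agrees with its labels. By Theorem 8(a), its output is not easy over $\mathbb F$. So $F_y$ requires size greater than $\sigma=b^{\ell/t^2}$. It remains to arrange $M(n_u)<N$.

For (i), fix any even $\ell\ge2t$ and let $b$ grow. By (3), $M(n_u)=o(4^\ell N)=o(N)$. The claim follows with $\kappa=1/t^2$.

For (ii), fix $b\ge16^{t^2}$ with $b^{\gamma/2}\ge8$ and let $\ell$ grow. By (3),
$$M(n_u)=O\bigl(4^\ell N\cdot N^{-\gamma/2}\bigr)=O(2^{-\ell}N).$$
Since $\sigma\ge2^\ell$, the family is exponentially hard. □

*Proof of Theorem 2.* Let $(n+r)^c$ bound the learner's time and, in part (i), its mistakes, where $c\ge1$ is an integer. Take $t=24c$ and $r=\lfloor N^{11/t}\rfloor$. For every admissible pair,
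$$(n_z+r)^c\le N^{12c/t}=\sqrt N.$$
Thus Lemma 9 applies and Algorithm 1 runs in time $\mathrm{poly}(N)$.

In part (i), its output is not easy over $\mathbb F_2$, by Theorem 8(b). In part (ii), its output is not tamely easy, by Theorem 8(c). Fix $b=16^{t^2}$ and use $\sigma\ge2^\ell$. □

## 5 Derandomization Consequences

A *hitting set* for a class of polynomials is a set of points containing a non-root of each nonzero member.

**Theorem 10 (Tame Hardness Yields Hitting Sets).** *Let $b$ be constant. Suppose that for all large even $\ell$ we can compute, in time $2^{O(\ell)}$, a function $y:[b]^\ell\to\{0,1\}$ represented by no $2^\ell$-tame circuit with rational constants. Then constant-free circuits of size and formal degree at most $s$ have hitting sets constructible in time $s^{O(\log s)}$.*

We use the generator of [KI04]. If it fails, then $F_y$ is a root of a small circuit, and Newton iteration recovers it. The additional point is that the recovered circuit must be tame. We center the iteration at an integer point $p$, where all gate values are small. This produces $F_y(p+x)$ up to degree $\ell$, whose top-degree coefficients are those of $F_y$. Appendix A gives the full proof.

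*Proof of Corollary 3.* A learner for $\mathsf{TC}^0_2$ satisfies the hypothesis of Theorem 2(ii). The proofs of that theorem and of Theorem 1(ii) over $\mathbb Q$ each supply the functions required by Theorem 10. □

## 6 Lower Bounds from PAC Learning: Hard Polynomials in VNP

We use three known results. The first is the black-box conversion of natural properties into learners.

**Proposition 11 ([CIKK16]; see also [OS17]).** *Fix an integer $\ell\geq 2$. Suppose that, for every large multiple $m$ of $\ell$, a randomized $2^{O(m)}$-time algorithm outputs, with probability $1-o(1)$, a circuit with two properties:*

- *it accepts the truth table of every $m$-variable function of Boolean circuit size at most $2^{m/\ell}$;*
- *it accepts at most a quarter of all truth tables.*

*Then Boolean circuits are learnable to any error $\varepsilon$ under the uniform distribution, with membership queries, in time polynomial in their size and $1/\varepsilon$.*

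The second is the argument of [KKO13, Theorem 13], applied to downward self-reducible and self-correctible complete problems.

**Proposition 12 ([FK09, KKO13, IKV18]).** *Suppose Boolean circuits are learnable as in Proposition 11. For $\Gamma\in\{\oplus\mathsf P,\mathsf P^{\#\mathsf P}\}$, if $\Gamma\subseteq\mathsf{P/poly}$ then $\Gamma\subseteq\mathsf{BPP}$.*

The third is Valiant's criterion and its constant-free version.

**Proposition 13 ([Val79, Koi05]).** *Let $U_L$ be multilinear in $\mathrm{poly}(L)$ variables, with coefficients in $\{0,1\}$ computable from the exponent vector in time $\mathrm{poly}(L)$. Then $(U_L)\in\mathsf{VNP}$ over every field. If the permanent is in $\mathsf{VP}^0$, then $(2^{p(L)}U_L)\in\mathsf{VP}^0$ for some polynomially bounded $p$.*

*Proof of Theorem 4.* Assume the first alternative fails. Thus $\mathsf{VP}=\mathsf{VNP}$ over $\mathbb F_2$ in part (i), and the permanent is in $\mathsf{VP}^0$ in part (ii). Below, "easy" means easy over $\mathbb F_2$ in (i) and tamely easy in (ii). Choose $t$ and the feature map $\varphi$ as in Section 4.2. The degree $\ell$ will be constant, and $b$ will be a growing power of two.

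*Step 1: functions with small Boolean circuits are easy.* For $D,\xi\in\{0,1\}^L$, let $\mathrm{Ev}(D,\xi)=1$ if $D$ is a padded description of a circuit with $k\le L$ inputs, this circuit accepts $\xi_1\cdots\xi_k$, and the other bits of $\xi$ are zero. Otherwise let $\mathrm{Ev}(D,\xi)=0$. Define
$$U_L(x,w)=\sum_{D,\xi}\mathrm{Ev}(D,\xi)\prod_{i=1}^Lx_i^{\xi_i}\prod_{i=1}^Lw_{i,D_i}.$$
Setting $w_{i,D_i}=1$ and $w_{i,1-D_i}=0$ gives $\sum_\xi\mathrm{Ev}(D,\xi)x^\xi$.

By Proposition 13, this polynomial has a circuit of size $\mathrm{poly}(L)$. In part (ii), the circuit is a constant-free circuit of polynomial formal degree followed by multiplication by $2^{-p(L)}$. It is therefore $\mathrm{poly}(L)$-tame, by Proposition 6.

Evaluating at $x=\mathbf 1$ counts the satisfying assignments of $D$. Hence $\oplus\mathsf P\subseteq\mathsf{P/poly}$ in part (i). In part (ii) all intermediate integers have polynomial length, so $\mathsf P^{\#\mathsf P}\subseteq\mathsf{P/poly}$.

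Now view $y:[b]^\ell\to\{0,1\}$ as a function of $m=\ell\log b$ bits, and suppose it has a Boolean circuit of size $b=2^{m/\ell}$. A circuit $D$ of size $\mathrm{poly}(b\ell)$ then recognizes the exponent vectors of the monomials of $F_y$. So $F_y$ has a circuit of size $(b\ell)^d$, which in part (ii) is $(b\ell)^d$-tame. The integer $d$ does not depend on $\ell$ or $b$.

Fix $\ell=2dt^2$. For large $b$ we have $(b\ell)^d\le b^{2d}=\sigma$, so $y$ is easy.

*Step 2: the learner distinguishes easy functions from random ones.* Given $y$, run the learner on examples $(\varphi(a),y(a))$ with $a$ uniform. In part (ii), answer membership queries by $y$ on the image of $\varphi$ and by $0$ elsewhere. Reject if the learner exceeds its time bound or requests more than $N/10$ labels. Otherwise accept if its hypothesis agrees with $y$ on at least $9N/10$ of the points $\varphi(a)$.

If $y$ is easy, then by Theorem 8 this is a legitimate run. The estimates of Section 4.2 show that it uses $o(N)$ labels. So the test accepts with probability at least $2/3$.

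Now fix the coins, including the sampled points, and let $y$ be uniformly random. Conditioned on the labels seen, the remaining labels are independent fair bits. Acceptance requires predicting at least $8N/10$ of them, which has probability $2^{-\Omega(N)}$.

Draw $2N$ independent coin sequences and take the OR of the resulting tests. This circuit accepts at most a quarter of all $y$. It accepts every easy $y$, except with probability at most $2^N3^{-2N}$ over the coins.

By Steps 1 and 2, Proposition 11 applies. Proposition 12 then gives the second alternative. □

For deterministic learners the argument gives an equivalence.

**Corollary 14.** *Assume $\mathsf{VP}=\mathsf{VNP}$ over $\mathbb F_2$. Then each of the following is equivalent to $\mathsf P=\mathsf{NP}$: the hypothesis of Theorem 2(i), and the hypothesis of Theorem 1(i) over $\mathbb F_2$ for some $\delta>0$.*

*Proof.* Suppose one of the learners exists, and fix $\ell$ as in Step 1. Algorithm 1 produces functions that are not easy, so they require Boolean circuits of size greater than $2^{m/\ell}$. After padding to all input lengths, [IW97] gives $\mathsf P=\mathsf{BPP}$.

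In Step 2, use the test that presents all $N$ labelled points and accepts if the learner keeps to its time bound and makes at most $N/10$ mistakes. It accepts all easy functions and a $2^{-\Omega(N)}$ fraction of all functions. Hence $\oplus\mathsf P\subseteq\mathsf{BPP}=\mathsf P$. Since $\mathsf{NP}\subseteq\mathsf{BPP}^{\oplus\mathsf P}$ [VV86], we get $\mathsf P=\mathsf{NP}$.

Conversely, suppose $\mathsf P=\mathsf{NP}$. For each possible label of a new example, we can estimate within a factor of two how many consistent concept descriptions give that label [Sto85]. Predict the label with the larger estimate. Each mistake removes a constant fraction of the descriptions. Both classes have descriptions of length $O(nr)$, so there are $O(nr)$ mistakes. For quadratic forms take $\delta=1/2$. □

## 7 Learning Decision Trees and DNF Yields Boolean Lower Bounds

In both proofs, $(n+r)^c$ bounds the learner's time and mistakes, $c\geq1$, and $m$ is large.

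### 7.1 Decision Trees

We use Valiant's lemma [Val77]. For every constant $\varepsilon>0$, a circuit with $O(m)$ wires and depth $O(\log m)$ has a set of $O(m/\log\log m)$ wires whose removal leaves depth at most $\varepsilon\log m$.

*Proof of Theorem 5(i).* As features of $x\in\{0,1\}^m$, take the values of all fan-in-two formulas of depth at most $\frac13\log m$ over the variables and the constants. There are $n=2^{O(m^{1/3}\log m)}$ of them. Put $r=\lfloor2^{m/(2c)}\rfloor$, so that $(n+r)^c<2^m$. Lemma 9(a) gives, in time $2^{O(m)}$, a function $f$ that no decision tree of size $r$ computes from these features.

Suppose $f$ has a circuit of linear size and logarithmic depth. Remove $o(m)$ wires so that the depth is at most $\frac14\log m$, and order these wires topologically by their sources. Once the values of the earlier removed wires are known, the value of the next one is a feature. Once all are known, the output is a feature. Querying them in turn gives a decision tree with $2^{o(m)}\le r$ leaves, a contradiction. □

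### 7.2 DNF Formulas

*Proof of Theorem 5(ii).* Choose a constant $\eta>0$ and put $k=\lfloor\eta m\rfloor$. The features are the values of all clauses on between $1$ and $k$ distinct variables. Take $\eta\le1/10$ small enough that their number $n$ is at most $2^{m/(10c)}$. Put $r=(m+3)n$. The learner's time is then $T\le2^{m/5}$.

There are at most $n$ subcubes obtained by fixing $k$ variables. For each in turn, apply Lemma 9(b) to the feature vectors of its points, with $\beta=1$, keeping all earlier labels. At most $n(T+1)\le2^{m/2}$ points are ever labelled, so each subcube always has enough unlabelled points. Give the remaining points label $0$. This defines $f$ in time $2^{O(m)}$.

Suppose $f$ has an OR-AND-OR circuit of size at most $2^{\eta^2m/4}$, with tautological clauses removed. Call a clause *wide* if it is not yet satisfied and has more than $\eta m$ free literals. Some literal occurs in at least an $\eta/2$ fraction of the wide clauses. Set it to true, and repeat until $k$ variables are fixed. Since
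$$2^{\eta^2m/4}(1-\eta/2)^k<1,$$
no wide clause remains. On the resulting subcube, $f$ is a DNF in the features with at most $2^{\eta^2m/4}\le n$ terms.

We add terms that accept exactly the vectors which are not feature vectors of this subcube. The coordinates of the clauses $(x_i)$ specify an assignment. At most $k$ terms detect that it lies outside the subcube. For each other coordinate, at most $m+1$ terms detect that it differs from the value of its clause on that assignment.

The enlarged DNF has at most $r$ terms. It agrees with the labels on the subcube and equals $1$ elsewhere, contradicting Lemma 9(b). □

## 8 Directions for Further Work

The main question is whether the hypothesis of Theorem 1(i) holds over $\mathbb Q$. It asks only for an unbounded saving over linear algebra, with exact Boolean labels and any polynomial running time. The proof needs the learner to work only on the examples $u(a)$, presented in one fixed order.

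The PTFs in Theorem 8(c) have exponentially large weights, which absorb the cancellations in the arithmetic circuit. We do not know whether a learner for polynomially bounded weights, or for DNF, has consequences for general arithmetic circuits.

Finally, Lemma 7 applies to the coefficients of a low-degree polynomial, and we know no analogue for the values of a general Boolean circuit. It remains open whether a learner for any of the classes studied here implies $\mathsf P=\mathsf{BPP}$.

## A Proof that Tame Hardness Yields Hitting Sets

*Proof of Theorem 10.* Let $s$ be large. Put $w=\lceil\log s\rceil$, $\ell=6w$ and $F=F_y$.

*The generator.* By [NW94], we can construct in time $\mathrm{poly}(s)$ sets $S_1,\dots,S_s\subseteq[k]$, where $k=O(\log s)$, such that each has size $b\ell$ and any two share at most $w$ elements. For variables $\zeta=(\zeta_1,\dots,\zeta_k)$, let $G_i=F(\zeta|_{S_i})$. Output
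$$\bigl\{(G_1(\zeta),\dots,G_s(\zeta)):\ \zeta\in\{0,\dots,s\ell\}^k\bigr\}.$$
This takes time $s^{O(\log s)}$.

Let $Q(Y_1,\dots,Y_s)\ne0$ have a constant-free circuit of size and formal degree at most $s$. The polynomial $Q(G_1,\dots,G_s)$ has degree at most $s\ell$. If it is nonzero, it is nonzero somewhere on the grid and we are done. Assume it is identically zero.

*A polynomial with root $F$.* Substitute $G_1,G_2,\dots$ into $Q$ one at a time, and let $i$ be the first step that gives zero. Consider the polynomial just before that step. Fix all its variables other than $Y=Y_i$ and $x=\zeta|_{S_i}$ to integers in $[0,s\ell]$, keeping it nonzero. We obtain $A\in\mathbb Z[x,Y]$ with
$$A\ne0,\qquad A(x,F(x))=0,\qquad\deg A\le s\ell,\qquad\deg_YA\le s.$$

For $j<i$, the restriction of $G_j$ is multilinear in at most $w$ variables, with norm $2^{O(\log^2s)}$. Compute it as a sum of at most $2s$ monomials. This gives a circuit for $A$ with at most $s^3$ gates.

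*Making the root simple.* Write $A=(Y-F)^\mu A'$, where $1\le\mu\le s$ and $A'(x,F(x))\ne0$. Let $D(x,Y)\in\mathbb Z[x,Y]$ be the coefficient of $\tau^{\mu-1}$ in $A(x,Y+\tau)$. Then
$$D(x,F(x))=0,\qquad\partial_YD(x,F(x))=\mu A'(x,F(x))\ne0.$$
Computing the coefficients of $1,\tau,\dots,\tau^{\mu-1}$ gate by gate gives a circuit for $D$ of size $O(s^5)$.

The polynomial $\partial_YD(x,F(x))$ has degree at most $s\ell^2$. Choose a point $p$ with integer coordinates in $[0,s\ell^2]$ at which its value $\lambda$ is nonzero. Since $\lambda$ is an integer, $|1/\lambda|\le1$.

We bound the gates of $D$ at $(p,F(p))$. In the circuit for $A(p,F(p)+\tau)$, the inputs to $Q$ and the gates computing them have norm $2^{O(\log^2s)}\le2^s$ as polynomials in $\tau$. By Proposition 6, every gate has norm at most $2^{2s^2}$. Each gate of $D$ computes a coefficient of one of these polynomials, or a term or partial sum in a product of two of them. Its absolute value is therefore at most $2^{4s^2}$.

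*Newton iteration.* Define
$$\phi_0=F(p),\qquad\phi_{j+1}(x)=\phi_j(x)-\lambda^{-1}D\bigl(p+x,\phi_j(x)\bigr).$$
Let $I$ be the ideal generated by the variables $x$, and put $E_j=\phi_j-F(p+x)$. Clearly $E_0\in I$. If $E_j\in I^{j+1}$, Taylor expansion in $Y$ gives
$$D(p+x,\phi_j)\equiv\partial_YD\bigl(p+x,F(p+x)\bigr)\,E_j\equiv\lambda E_j\pmod{I^{j+2}},$$
so $E_{j+1}\in I^{j+2}$.

Thus $\phi_\ell$ agrees with $F(p+x)$ in all degrees up to $\ell$. Since $F$ is homogeneous of degree $\ell$, the degree-$\ell$ part of $F(p+x)$ is $F(x)$. Hence the circuit for $\phi_\ell$ represents $y$.

This circuit has rational constants and size $O(\ell s^5)$. We have $\phi_j(0)=F(p)$ for every $j$, so at $x=0$ each copy of $D$ is evaluated at $(p,F(p))$. All gate values at the origin are therefore at most $2^{4s^2}$ in absolute value, and the circuit is $s^6$-tame. Since $s^6\le2^\ell$, this contradicts the hypothesis on $y$. □
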